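# Existence, uniqueness and Hölder stability for linear variational inequalities with a group-invariant superpotential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a closed subgroup of $O(n)$. We characterize the matrices $M$ for which $0\in Mx+q+\partial\Phi(x)$ has a nonempty bounded solution set for every $q$ and every $G$-invariant proper convex lower semicontinuous function $\Phi$. Positive definite matrices, P-matrices and weakly positive definite matrices correspond to three choices of $G$. We also characterize the matrices for which the solution is always unique. That class depends only on the Lie algebra of $G$, and on it the solution is locally $1/3$-Hölder in $q$. For connected nontrivial $G$, the best exponent valid on the whole class is $1/2$ if $G$ has the orbits of a product of rotation groups, and $1/3$ otherwise. Finally, we identify the groups for which the existence criterion reduces to a determinant test with quadratic $\Phi$. For these groups, boundedness may be omitted from the characterization. It cannot be omitted for spectral functions of symmetric matrices of order at least three.

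## 1 Introduction

This paper concerns the problem $\mathbf{VI}(M,q,\Phi)$: find $x\in\mathbb R^n$ such that
$$\langle Mx+q,v-x\rangle+\Phi(v)-\Phi(x)\ge 0,\qquad \forall v\in\mathbb R^n. \tag{1}$$
Here $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. In electronics, $M$ describes the linear part of a circuit and $\Phi$ is the superpotential of its nonlinear devices.

Addi, Brogliato and Goeleven [1] obtain solutions of (1) by excluding nonzero solutions of a semi-complementarity problem. Their method applies, among others, to positive definite matrices, P-matrices and weakly positive definite matrices (those without eigenvalues in $]-\infty,0]$). Each class comes with its own hypothesis on $\Phi$. We ask what these three classes have in common, and more precisely:

*If only the symmetry group $G$ of $\Phi$ is known, which matrices guarantee existence, and which guarantee uniqueness?*

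Our first result is that the existence of a nonempty bounded solution set is governed exactly by the semi-complementarity problem $\mathbf{SCP}_G(M)$:
$$\begin{cases}\langle Mz,gz-z\rangle\ge 0,\quad \forall g\in G,\\ \langle Mz,z\rangle\le 0.\end{cases}\tag{2}$$
The three classes above are those for which (2) has only the zero solution when $G$ is, respectively, the trivial group, the group of sign changes and $O(n)$.

We then show that uniqueness holds for all invariant $\Phi$ and all $q$ exactly when $M$ is positive semidefinite and there is no $d\neq0$ for which $Md$ is orthogonal both to $d$ and to the orbit of $d$. When $G$ is infinite, this class is strictly larger than that of positive definite matrices. The solution need not be Lipschitz in $q$, but it is always locally $1/3$-Hölder. For connected nontrivial $G$ we determine the best exponent, which is $1/2$ or $1/3$.

The three classical classes can also be recognized by determinants, that is, by testing (1) with quadratic functions. We prove that this works exactly when $G$ is trivial or its invariant quadratic forms separate its orbits. In that case solvability for all invariant $\Phi$ and all $q$ already forces bounded solution sets. For spectral functions of order at least three we give a counterexample to this implication.

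Earlier work is discussed in the remarks following the theorems.

## 2 Mathematical Tools

Throughout, $G$ is a closed subgroup of $O(n)$ and $\mathfrak g$ is its Lie algebra, a space of skew-symmetric matrices. We write $\Gamma_G$ for the set of proper convex lower semicontinuous functions with $\Phi(gx)=\Phi(x)$ for all $g\in G$ and $x\in\mathbb R^n$. The indicator function of a set $C$ is $\Psi_C$, and $SOL(M,q,\Phi)$ is the solution set of (1). Positive definite and semidefinite matrices are not assumed to be symmetric.

• **[Normal map]** The proximation operator $P_\Phi=(I+\partial\Phi)^{-1}$ is nonexpansive and is the gradient of a convex function. It commutes with $G$ if $\Phi\in\Gamma_G$. Problem (1) reads $-Mx-q\in\partial\Phi(x)$. Its solutions are the points $P_\Phi(m)$, where $m$ is a zero of the normal map (see [4])
$$m\mapsto MP_\Phi(m)+m-P_\Phi(m)+q. \tag{3}$$

• **[Brouwer degree]** We use the solution property, additivity, the formula for regular values of smooth maps, and homotopy invariance, including its version for open sets that vary with the parameter [14].

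• **[Orbits]** Each orbit $Gx$ is a compact submanifold with tangent space $\mathfrak gx$ at $x$. We use two standard facts [2].

**O1.** If $\nu\perp\mathfrak gx$ is small enough, then $x$ is a point of $Gx$ nearest to $x+\nu$.

**O2.** There are points $x_0$, called principal, near which the orbits are the fibres of a smooth fibre bundle. Consequently, for $x$ near $x_0$, the orthogonal projector onto $(\mathfrak gx)^\perp$ depends smoothly on $x$, and there is a constant $\kappa$ such that
$$|\langle \nu,v-x\rangle|\le\kappa\|\nu\|\,\|v-x\|^2,\qquad \forall v\in Gx,\ \forall\nu\perp\mathfrak gx. \tag{4}$$

We call $G$ *block radial* if there is an orthogonal decomposition $\mathbb R^n=V_0\oplus\dots\oplus V_k$, with $\dim V_i\ge2$ for $i\geq 1$, such that $G$ has the same orbits as $SO(V_1)\times\dots\times SO(V_k)$ acting trivially on $V_0$.

• **[Polar groups]** The group $G$ is *polar* if some subspace meets all orbits and is orthogonal to them wherever it meets them. Every space $(\mathfrak gx_0)^\perp$ meets all orbits, as one sees by maximizing $\langle x_0,\cdot\rangle$ on an orbit. Hence, if $G$ is not polar, this space contains vectors $a,b$ with $b\not\perp\mathfrak ga$.

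Let $G$ be connected and polar. Dadok's theorem [3] gives an orthogonal splitting $\mathbb R^n=V_0\oplus\mathfrak p$ and a real semisimple Lie algebra with Cartan decomposition $\mathfrak k\oplus\mathfrak p$ and Cartan involution $\theta$. The orbits of $G$ are those of the connected group $K$ generated by $\mathfrak k$, acting trivially on $V_0$ and by the adjoint action on $\mathfrak p$. The following properties are classical [11, Chapter VI], [12].

**D1.** For $a,b\in\mathfrak p$, one has $b\perp[\mathfrak k,a]$ if and only if $[a,b]=0$.

**D2.** If all noncompact simple factors have real rank one, then $K$ is block radial. Otherwise there are two distinct non-orthogonal simple restricted roots.

**D3.** If $x,y$ lie in the closed positive Weyl chamber, then $\langle kx,y\rangle\le\langle x,y\rangle$ for all $k\in K$.

**D4.** If $X\ne0$ lies in the root space of $\alpha$, then $[\theta X,X]$ is a nonzero multiple of the vector dual to $\alpha$.

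• **[Alignment gap]** With $\|\xi\|$ denoting the operator norm, set
$$\gamma(x,y)=\max_{g\in G}\langle gx,y\rangle-\langle x,y\rangle,\qquad \mu(x,y)=\max_{\xi\in\mathfrak g,\ \|\xi\|\le1}\langle \xi x,y\rangle .$$
Both functions are continuous, nonnegative, symmetric and positively homogeneous in each variable. One has $\gamma(x,y)=0$ exactly when $x$ is a point of $Gx$ nearest to $y$. We also set
$$Z_G=\{(x,y):\ \gamma(x,y)=0,\ \langle x,y\rangle\ge0\}.$$

**Proposition 1.** *Let $\Phi\in\Gamma_G$.*

*a) If $y\in\partial\Phi(x)$ and $y'\in\partial\Phi(x')$, then $\gamma(x,y)=0$ and*
$$\gamma(x',y)+\gamma(x,y')\le\langle x-x',y-y'\rangle. \tag{5}$$

*b) If $y_j\in\partial\Phi(x_j)$, $0<t_j\to0$ and $t_j(x_j,y_j)\to(x,y)$, then $(x,y)\in Z_G$.*

*c) For all $x,y\in\mathbb R^n$, one has $\mu(x,y)^2\le2\|x\|\,\|y\|\,\gamma(x,y)$.*

**Proof:** a) From $\Phi(x')=\Phi(gx')\ge\Phi(x)+\langle y,gx'-x\rangle$ we get
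$$\gamma(x',y)\le\Phi(x')-\Phi(x)-\langle y,x'-x\rangle .$$
Taking $x'=x$ gives the first claim. Adding the symmetric inequality gives (5).

b) Part a) gives $\gamma(x,y)=0$. Multiplying $\langle x_j-x_1,y_j-y_1\rangle\ge0$ by $t_j^2$ and passing to the limit gives $\langle x,y\rangle\ge0$.

c) If $\xi\in\mathfrak g$ and $\|\xi\|\le1$, Taylor's formula for $t\mapsto\langle e^{t\xi}x,y\rangle$ yields
$$\gamma(x,y)\ge t\langle\xi x,y\rangle-\tfrac12t^2\|x\|\,\|y\|.$$
It remains to maximize over $t$. □

**Remark 1.** The equality $\gamma(x,y)=0$ in part a) is the familiar commutation principle for invariant functions; see Lewis [13] and Gowda and Jeong [6].

## 3 Invariant Variational Inequalities

### 3.1 Classes of matrices attached to a group

• $\mathbf P(G)$ is the set of matrices $M$ for which $z=0$ is the only solution of (2). Equivalently, $(z,-Mz)\in Z_G$ implies $z=0$.

• $\mathbf U(G)$ is the set of positive semidefinite matrices $M$ such that
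$$\big(\langle Md,d\rangle=0\ \text{ and }\ Md\perp\mathfrak gd\big)\ \Longrightarrow\ d=0. \tag{6}$$

• $\mathbf Q(G)$ is the set of matrices $M$ for which (1) has a solution for all $q\in\mathbb R^n$ and all $\Phi\in\Gamma_G$.

• $\mathbf L(G)$ is the set of matrices $M$ such that
$$\det(\pi_VM|_V+S)\ne0 \tag{7}$$
for every nonzero $G$-invariant subspace $V$ and every symmetric positive semidefinite operator $S$ on $V$ that commutes with $G$. Here $\pi_V$ is the orthogonal projector onto $V$.

We call the functions $\Phi(x)=\Psi_V(x)+\frac12\langle S\pi_Vx,x\rangle$, with $V=\{0\}$ allowed, the *quadratic* elements of $\Gamma_G$. Condition (7) says that (1) is solvable for all $q$ and all such functions.

All four classes depend only on the orbits of $G$. Proposition 1 c) gives $\mathbf U(G)\subset\mathbf P(G)$. Together with Theorem 1 below, this yields
$$\mathbf U(G)\subset\mathbf P(G)\subset\mathbf Q(G)\subset\mathbf L(G). \tag{8}$$

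**Example 1.** i) For $G=\{I\}$ and for $G=\{\pm I\}$, the class $\mathbf P(G)$ consists of the positive definite matrices.

ii) For the group of diagonal sign matrices, (2) reads $z_i(Mz)_i\le0$ for all $i$. Thus $\mathbf P(G)$ consists of the P-matrices [5].

iii) For $G=O(n)$ and $z\neq0$, (2) reads $Mz=-\lambda z$ with $\lambda\ge0$. Thus $\mathbf P(G)$ consists of the weakly positive definite matrices. The class $\mathbf U(G)$ consists of the invertible positive semidefinite matrices.

iv) For the group of permutation matrices, the first line of (2) reads $(z_i-z_j)((Mz)_i-(Mz)_j)\le0$ for all $i,j$, by the rearrangement inequality.

### 3.2 Symmetry and solvability conditions

**Theorem 1.** *The following are equivalent:*

*i) $M\in\mathbf P(G)$;*

*ii) $SOL(M,q,\Phi)$ is nonempty and bounded for all $q\in\mathbb R^n$ and $\Phi\in\Gamma_G$;*

*iii) $SOL(M,0,\Phi)$ is bounded for all $\Phi\in\Gamma_G$.*

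*In this case, for each $\Phi\in\Gamma_G$ there is a constant $C$ such that all solutions satisfy $\|x\|\le C(1+\|q\|)$, and the map (3) has degree one on large balls.*

**Proof:** Assume i) and put $M_t=tM+(1-t)I$ for $t\in[0,1]$. We claim that $M_t\in\mathbf P(G)$. This is clear for $t=0$. For each $z$, the set $\{w:(z,w)\in Z_G\}$ is a convex cone containing $z$. If it contains $-M_tz$ with $t>0$, it also contains $-tMz=-M_tz+(1-t)z$, so $z=0$.

Fix $\Phi\in\Gamma_G$. Suppose that $x_j\in SOL(M_{t_j},q_j,\Phi)$ and $\|x_j\|/(1+\|q_j\|)\to\infty$. Along a subsequence, $t_j\to t$ and $x_j/\|x_j\|\to z\ne0$. Proposition 1 b) gives $(z,-M_tz)\in Z_G$, a contradiction. The stated bound therefore holds for $M_t$, uniformly in $t$.

For fixed $q$, the zeros $m=x-M_tx-q$ of the normal maps associated with $M_t$ are thus uniformly bounded. For $t=0$ the normal map is $m\mapsto m+q$. Hence (3) has degree one, and ii) follows.

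Clearly ii) implies iii). Suppose that i) fails, and let $(z,w)\in Z_G$ with $z\ne0$ and $w=-Mz$. The function
$$h(x)=\max\{0,\ \max_{g\in G}\langle gx,w\rangle\}$$
is sublinear and invariant, and $h(z)=\langle z,w\rangle$. Set
$$\Phi=\frac{h^2}{2\langle z,w\rangle}\quad\text{if }\langle z,w\rangle>0,\qquad \Phi=\Psi_{\{h=0\}}\quad\text{if }\langle z,w\rangle=0 .$$
In both cases $\Phi\in\Gamma_G$ and $tw\in\partial\Phi(tz)$ for all $t\ge0$. The ray $\mathbb R_+z$ lies in $SOL(M,0,\Phi)$, so iii) fails. □

**Remark 2.** The continuation argument is that of [1, Theorem 1], with $Z_G$ in place of the recession cones. See also Gowda and Sossa [8] for degree conditions on recession cones. The argument uses invariance only through Proposition 1 b), which remains true when a Lipschitz convex function is added to $\Phi$. Taking $G=O(n)$ and adding such a function to $\Phi=0$ recovers the result of [1] for the class $\mathbf{PS}_n$.

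Converse results of a related kind are known for separable characteristics (Sandberg and Willson [18]) and for the family of all simplicial cones (Németh and Németh [17]).

### 3.3 Uniqueness and continuous dependence

**Theorem 2.** *Let $M\in\mathbf U(G)$. There is a constant $C$, depending only on $M$ and $G$, with the following property. Let $\Phi\in\Gamma_G$, $x\in SOL(M,q,\Phi)$ and $x'\in SOL(M,q',\Phi)$, and set $R=\|x\|+\|x'\|+\|q\|+\|q'\|$. Then*
$$\|x-x'\|\le C\,R^{2/3}\,\|q-q'\|^{1/3}. \tag{9}$$
*If $G$ is block radial, then*
$$\|x-x'\|\le C\,R^{1/2}\,\|q-q'\|^{1/2}. \tag{10}$$

**Proof:** The constant $C$ may change from line to line. Put $y=-Mx-q$ and $y'=-Mx'-q'$, and set
$$d=x-x',\qquad p=q-q',\qquad e=y-y'=-Md-p.$$
Then
$$\langle d,e\rangle+\langle Md,d\rangle\le\|p\|\,\|d\|, \tag{11}$$
and both terms on the left are nonnegative. By (6) and compactness of the unit sphere,
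$$\|d\|^2\le C\big(\langle Md,d\rangle+\mu(d,Md)\big)\le C\big(\|p\|\,\|d\|+\mu(d,e)\big). \tag{12}$$

Proposition 1 gives $\mu(x,y)=\mu(x',y')=0$. Expanding $\langle\xi d,e\rangle$ and using Proposition 1 c), (5) and (11), we get
$$\mu(d,e)\le\mu(x,y')+\mu(x',y)\le CR\,\langle d,e\rangle^{1/2}\le CR\,(\|p\|\,\|d\|)^{1/2}.$$
Since $\|p\|,\|d\|\le R$, inequality (12) becomes $\|d\|^2\le CR(\|p\|\,\|d\|)^{1/2}$. This proves (9).

To prove (10), we may take $G=SO(V_1)\times\dots\times SO(V_k)$. Then
$$\gamma(x,y)=\sum_{i\ge1}\big(\|x_i\|\,\|y_i\|-\langle x_i,y_i\rangle\big).$$
Fix $i\ge1$. By Proposition 1 a) we may write $x_i=ru$, $y_i=su$, $x_i'=r'u'$ and $y_i'=s'u'$, with unit vectors $u,u'$ and $r,s,r',s'\ge0$. Inequality (5) gives
$$(rs'+r's)\|u-u'\|^2\le2\langle d,e\rangle .$$
For a skew-symmetric $\xi$ on $V_i$ with $\|\xi\|\le1$, we have $\langle\xi d_i,e_i\rangle=(r's-rs')\langle\xi u,u'-u\rangle$. Hence
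$$\langle\xi d_i,e_i\rangle^2\le2|r's-rs'|\,\langle d,e\rangle\le CR\,(\|d\|+\|e\|)\,\|p\|\,\|d\| .$$

If $\|d\|\le\|p\|$, then (10) is immediate. Otherwise $\|e\|\le C\|d\|$, and summing over the blocks gives $\mu(d,e)\le C(R\|p\|)^{1/2}\|d\|$. Now (12) yields (10). □

**Theorem 3.** *The following are equivalent:*

*i) $M\in\mathbf U(G)$;*

*ii) problem (1) has exactly one solution for all $q\in\mathbb R^n$ and $\Phi\in\Gamma_G$;*

*iii) problem (1) has at most one solution for all $q\in\mathbb R^n$ and $\Phi\in\Gamma_G$.*

*In this case the solution is a locally $1/3$-Hölder function of $q$.*

**Proof:** Theorems 1 and 2 show that i) implies ii) and the Hölder property. Clearly ii) implies iii).

Suppose that $M\notin\mathbf U(G)$. There is then $d\neq0$ such that $e=-Md$ falls under one of the two cases below. It suffices to find $\Phi\in\Gamma_G$, $y\in\partial\Phi(x)$ and $y'\in\partial\Phi(x')$ with $x-x'=d$ and $y-y'=e$. Indeed, $x$ and $x'$ then both solve (1) for $q=-Mx-y$.

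*Case 1: $\langle d,e\rangle>0$.* Take $x=te$ with $t>0$ so large that $\|x-d\|\le\|x\|$. Let $\Phi$ be the indicator function of the closed ball of radius $\|x\|$ centred at $0$. Then $e\in\partial\Phi(x)$ and $0\in\partial\Phi(x-d)$.

*Case 2: $\langle d,e\rangle=0$ and $e\perp\mathfrak gd$.* If $e=0$, take $\Phi=0$. Otherwise O1 gives $\varepsilon>0$ such that $d$ is a point of $Gd$ nearest to $d+\varepsilon e$. For $0\le s\le t\le\varepsilon$ and $g\in G$,
$$\varepsilon\|e\|\le\|gd-(d+\varepsilon e)\|\le s\|e\|+\|g(d+se)-(d+te)\|+(\varepsilon-t)\|e\| .$$
The middle term on the right is therefore at least $(t-s)\|e\|$, which means that $\gamma(d+se,d+te)=0$. By symmetry and homogeneity, $\gamma$ vanishes on $\Sigma\times\Sigma$, where $\Sigma$ is the convex cone generated by $d$ and $d+\varepsilon e$.

This cone has nonempty interior in the plane spanned by $d$ and $e$. We may thus choose $x=y\in\Sigma$ such that $x'=x-d$ and $y'=y-e$ also lie in $\Sigma$. Define
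$$\Phi(v)=\max_{g\in G}\ \max\{\langle y,gv-x\rangle,\ \langle y',gv-x\rangle\}.$$
Then $\Phi\in\Gamma_G$. For $v\in\Sigma$ the maximum is attained at $g=I$. The two affine minorants $\langle y,\cdot-x\rangle$ and $\langle y',\cdot-x\rangle$ agree at $x$, and they agree at $x'$ because $\langle d,e\rangle=0$. Both therefore touch $\Phi$ at both points. In particular, $y\in\partial\Phi(x)$ and $y'\in\partial\Phi(x')$. □

**Remark 3.** For finite $G$, the class $\mathbf U(G)$ consists of the positive definite matrices, and the solution is Lipschitz in $q$. Thus invariance under sign changes gives existence for every P-matrix, but it cannot replace the diagonal structure in the uniqueness result [1, Theorem 3].

The closest uniqueness results known to us concern the indicator function of one symmetric cone. They are expressed through P-properties involving commuting elements; see Gowda and Song [7] and Gowda, Sznajder and Tao [9]. Theorem 3 treats all invariant functions and all compact groups.

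### 3.4 Optimal Hölder exponents

Let $\alpha(G)$ be the supremum of the exponents $\alpha$ such that the solution of (1) is locally $\alpha$-Hölder in $q$ for every $M\in\mathbf U(G)$ and every $\Phi\in\Gamma_G$.

**Proposition 2.** *Let $a,b\in\mathbb R^n$ satisfy*
$$\langle a,b\rangle=0,\qquad b\not\perp\mathfrak ga. \tag{13}$$

*a) There is $M\in\mathbf U(G)$ with $Ma=-b$.*

*b) Let $M$ be any such matrix and let $\Phi\in\Gamma_G$. Suppose that the graph of $\partial\Phi$ contains a smooth curve $(x(t),y(t))$, defined near $t=0$, with $\dot x(0)=a$ and $\dot y(0)=b$. Then the solution of (1) is not locally $\alpha$-Hölder for any $\alpha>1/3$.*

**Proof:** a) Take $M=I-(aa^T+ba^T-ab^T)/\|a\|^2$. Then $Ma=-b$, and the symmetric part of $M$ is the projector onto $a^\perp$. Thus (6) follows from (13).

b) The point $x(t)$ solves (1) for $q(t)=-Mx(t)-y(t)$. Since $\dot q(0)=0$ and the even Taylor terms cancel, $q(t)-q(-t)=O(t^3)$. On the other hand, $x(t)-x(-t)=2ta+O(t^3)$. □

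**Theorem 4.** *Let $G$ be connected and nontrivial. Then $\alpha(G)=1/2$ if $G$ is block radial, and $\alpha(G)=1/3$ otherwise.*

**Proof:** The lower bounds follow from Theorems 1 and 2. We prove the upper bounds.

*Step 1: one always has $\alpha(G)\le1/2$.* Choose a unit vector $a$ with $\mathfrak ga\neq\{0\}$ and a unit vector $b\in\mathfrak ga$. They satisfy (13). Let $M$ be given by Proposition 2 a), and let $\Phi$ be the indicator function of the closed unit ball. For $t>0$, the graph of $\partial\Phi$ contains $(b,tb)$ and $(b\cos t-a\sin t,0)$. The two points differ by $ta+O(t^2)$. The corresponding vectors $q$ differ by $-t(Ma+b)+O(t^2)=O(t^2)$.

*Step 2: $G$ is not polar.* Let $x_0$ be a principal point. There are $a,b\perp\mathfrak gx_0$ with $b\not\perp\mathfrak ga$. After normalizing $a$ and subtracting a multiple of $a$ from $b$, we have $\|a\|=1$ and (13).

Put $x(t)=x_0+ta$, and let $N_t$ be the orthogonal projector onto $(\mathfrak gx(t))^\perp$. By O2, it is smooth in $t$ near $0$. Since the elements of $\mathfrak g$ are skew-symmetric, $N_tx_0=x_0$ and $N_ta=a$. For a constant $\lambda>0$ to be chosen, set
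$$y(t)=x_0+tN_tb+\lambda t^3a,\qquad \varphi(t)=t\langle x_0,a\rangle+\tfrac14\lambda t^4 .$$
Then $\dot y(0)=b$ and $\dot\varphi(t)=\langle y(t),a\rangle$.

Decompose $y(t)=x(s)+\nu+\tau$, where
$$\nu=N_sy(t)-x(s),\qquad \tau=(I-N_s)y(t)=t(N_t-N_s)N_tb .$$
For small $s,t$ we have $\|\tau\|^2\le C_0t^2(s-t)^2$, with $C_0>0$ independent of $\lambda$. Fix $\lambda=2C_0$. Then choose $\delta>0$ so small that, for $|s|,|t|\le\delta$, this estimate and (4) hold and $\kappa\|\nu\|\le1/4$.

For $v\in Gx(s)$ we have $\langle x(s),v-x(s)\rangle=-\frac12\|v-x(s)\|^2$. Hence, by (4),
$$\langle y(t),v-x(s)\rangle\le-\tfrac14\|v-x(s)\|^2+\|\tau\|\,\|v-x(s)\|\le\|\tau\|^2 .$$
It follows that
$$\begin{aligned}\gamma(x(s),y(t))&\le\tfrac12\lambda t^2(s-t)^2\le\tfrac14\lambda(s-t)^2\big((s+t)^2+2t^2\big)\\&=\varphi(s)-\varphi(t)-\langle y(t),x(s)-x(t)\rangle .\end{aligned}\tag{14}$$

Define
$$\Phi(v)=\max_{|t|\le\delta,\ g\in G}\big\{\varphi(t)+\langle y(t),gv-x(t)\rangle\big\}.$$
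This function belongs to $\Gamma_G$. By (14), at $v=x(s)$ the maximum equals $\varphi(s)$ and is attained for $t=s$, $g=I$. Thus $y(s)\in\partial\Phi(x(s))$ for $|s|\le\delta$, and Proposition 2 gives $\alpha(G)\le1/3$.

*Step 3: $G$ is polar but not block radial.* We replace $G$ by the group $K$ of Dadok's theorem. By D2, there are distinct non-orthogonal simple restricted roots $\beta_1,\beta_2$. Choose nonzero root vectors $X_1,X_2$ for them, and points $x_0,y_0$ of the closed positive chamber with
$$\beta_1(x_0)=\beta_2(y_0)=1,\qquad \beta_2(x_0)=\beta_1(y_0)=0 .$$
Put $\zeta=X_1+\theta X_1+X_2+\theta X_2\in\mathfrak k$. Then
$$a:=[\zeta,x_0]=\theta X_1-X_1,\qquad b:=[\zeta,y_0]=\theta X_2-X_2$$
are orthogonal. Since $\beta_1-\beta_2$ is not a root,
$$[a,b]=[X_1,X_2]+\theta[X_1,X_2],\qquad [\theta X_1,[X_1,X_2]]=[[\theta X_1,X_1],X_2].$$
The last bracket is nonzero by D4, so $[X_1,X_2]\ne0$. The two summands of $[a,b]$ lie in different root spaces, and hence $[a,b]\ne0$. By D1, condition (13) holds.

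Let $\Phi$ be the support function of the orbit $Ky_0$. By D3, $y_0\in\partial\Phi(x_0)$. By invariance, the graph of $\partial\Phi$ contains the curve $(e^{t\,\mathrm{ad}\,\zeta}x_0,\ e^{t\,\mathrm{ad}\,\zeta}y_0)$. Proposition 2 again gives $\alpha(G)\le1/3$. □

**Example 2 (Spectral functions).** Let $SO(N)$ act by conjugation on the space $\mathbb S^N$ of real symmetric matrices, with the trace scalar product. The invariant functions are the symmetric functions of the eigenvalues. A positive semidefinite operator $M$ lies in $\mathbf U(G)$ exactly when no $X\neq0$ commutes with $M(X)$ and is orthogonal to it. For $N=2$ the action is block radial, so the best exponent is $1/2$.

For $N\ge3$ it is $1/3$, and this exponent is already optimal for semidefinite complementarity problems. Indeed, let $\Phi$ be the indicator function of the positive semidefinite cone, and write $E_{ij}$ for the matrix units. Conjugate the pair $(E_{11},-E_{22})$ by $e^{t\zeta}$, where $\zeta=E_{31}-E_{13}+E_{23}-E_{32}$. The resulting curve lies in the graph of $\partial\Phi$. Its derivatives $a=E_{13}+E_{31}$ and $b=E_{23}+E_{32}$ are orthogonal and do not commute, so Proposition 2 applies.

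**Remark 4.** The fourth-order term in (14) is analogous to the curvature term behind Hölder regularity in optimal transport (Loeper [15]). Kim and McCann [10] study that curvature under Riemannian submersions. We do not use their results.

### 3.5 Determinants and solvability conditions

Let $\mathcal B$ be the linear span of $G$. It is an algebra closed under transposition. Set $\widehat G=\mathcal B\cap O(n)$. This compact group contains $G$ and $-I$. It has the same invariant subspaces and the same invariant quadratic forms as $G$, so $\mathbf L(\widehat G)=\mathbf L(G)$.

**Proposition 3.** *a) If $(z,w)\in Z_{\widehat G}$, then $w\in\partial\Phi(z)$ for some quadratic $\Phi\in\Gamma_G$.*

*b) The $G$-invariant quadratic forms separate the orbits of $\widehat G$.*

**Proof:** a) If $B\in\mathcal B$ is skew-symmetric, then $e^{tB}\in\widehat G$, so $\langle Bz,w\rangle=0$. If $B\in\mathcal B$ is an orthogonal projector, then $I-2B\in\widehat G$, so $\langle Bz,w\rangle\ge0$. The spectral projectors of a symmetric element of $\mathcal B$ belong to $\mathcal B$. Consequently,
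$$\langle Bz,B'w\rangle=\langle B'z,Bw\rangle,\qquad \langle Bz,Bw\rangle\ge0,\qquad\forall B,B'\in\mathcal B .$$

Put $V=\mathcal Bz$ and $S(Bz)=\pi_VBw$. The first relation shows that $S$ is well defined and symmetric. The second shows that it is positive semidefinite. It commutes with $G$ and satisfies $Sz=\pi_Vw$, which proves a).

b) Suppose that all invariant quadratic forms agree at $z$ and $w$. Move $w$ in its $\widehat G$-orbit so as to maximize $\langle z,w\rangle$. Since $-I\in\widehat G$, we then have $(z,w)\in Z_{\widehat G}$. With $\Phi$ as in a), the operator $T=2P_\Phi-I$ is linear, symmetric and commutes with $G$. Moreover, $T(z+w)=z-w$. Hence
$$0=\langle Tz,z\rangle-\langle Tw,w\rangle=\langle T(z+w),z-w\rangle=\|z-w\|^2. \qquad\square$$

**Theorem 5.** *One has $\mathbf L(G)=\mathbf P(\widehat G)$. Moreover, $\mathbf L(G)=\mathbf P(G)$ if and only if $G$ is trivial or the $G$-invariant quadratic forms separate the orbits of $G$. In that case $\mathbf Q(G)=\mathbf P(G)$.*

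**Proof:** By (8), $\mathbf P(\widehat G)\subset\mathbf L(G)$. Conversely, if $(z,-Mz)\in Z_{\widehat G}$ with $z\ne0$, then Proposition 3 a) gives $V$ and $S$ with $z\in V$ and $(\pi_VM+S)z=0$. Thus $M\notin\mathbf L(G)$, and the first statement follows.

By Proposition 3 b), quadratic forms separate the orbits of $G$ exactly when $G$ and $\widehat G$ have the same orbits. In that case $\mathbf P(G)=\mathbf P(\widehat G)$. This equality also holds for trivial $G$, by Example 1 i).

Now suppose that $G$ is nontrivial and $\mathbf P(G)=\mathbf P(\widehat G)$. We first show that $Z_G\subset Z_{\widehat G}$. Otherwise there are $(z,w)\in Z_G$, $g\in\widehat G$ and $\varepsilon>0$ such that $\Pi=(1+\varepsilon)I-g$ satisfies $\langle\Pi z,w\rangle<0$. The matrix $\Pi$ is invertible, and $\langle\Pi x,y\rangle\ge0$ on $Z_{\widehat G}$.

Since $\langle z,-\Pi^Tw\rangle>0$, there is a positive definite matrix $A$ with $Az=-\Pi^Tw$. Put $M=\Pi^{-T}A$. Then $\langle\Pi x,Mx\rangle>0$ for $x\ne0$, so $M\in\mathbf P(\widehat G)$. But $Mz=-w$, so $M\notin\mathbf P(G)$, a contradiction.

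Next, $G$ fixes no unit vector $e$. Otherwise, choose $u\ne0$ orthogonal to all fixed vectors, and put $z=e+u$ and $w=u-\|u\|^2e$. For $g\in G$,
$$\langle gz,w\rangle=\langle gu,u\rangle-\|u\|^2\le0=\langle z,w\rangle,$$
with strict inequality for some $g$. Thus $(z,w)\in Z_G$, while $-g\in\widehat G$ shows that $(z,w)\notin Z_{\widehat G}$.

Every $G$-orbit therefore has barycentre zero. Let $w\in\widehat Gz$, and move $w$ in its $G$-orbit so as to maximize $\langle z,w\rangle$. This maximum is nonnegative, so $(z,w)\in Z_G\subset Z_{\widehat G}$. It follows that $\langle z,w\rangle\ge\|w\|^2=\|z\|^2$, and hence $w=z$. The two groups have the same orbits.

The last assertion follows from (8). □

**Remark 5.** The matrices $\Pi$ are multipliers of the kind used by Willems and Brockett [19] in stability theory. Orbit decompositions defined by quadratic invariants are studied and classified by Mendes and Radeschi [16].

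### 3.6 Solvability without boundedness

The word "bounded" cannot be removed from Theorem 1 ii) in general.

**Theorem 6.** *Let $G$ be the conjugation action of $SO(N)$ on $\mathbb S^N$, with $N\ge3$. Write*
$$p=X_{11},\quad s=X_{22},\quad r=X_{12},\quad u=X_{13},\quad v=X_{23},$$
*and define the symmetric matrix $Y=M(X)$ by*
$$Y_{11}=-2s-2r,\qquad Y_{22}=2p+2s+r,\qquad Y_{12}=2r,$$
$$Y_{13}=-u-6v,\qquad Y_{23}=6u-v,$$
*with $Y_{ij}=X_{ij}$ for all other $i\le j$. Then $M\in\mathbf Q(G)\setminus\mathbf P(G)$.*

**Proof:** We have $M(E_{11})=2E_{22}$ and $(E_{11},-2E_{22})\in Z_G$. Thus $M\notin\mathbf P(G)$.

*Step 1: the semi-complementarity problems.* Put $E=E_{11}+E_{22}$ and $M_t=M+2t\langle E,\cdot\rangle E$ for $t\in[0,1]$. Let $X'$ be the matrix obtained from $X$ by setting $p,s,r,u,v$ to zero. Direct computation gives
$$\langle X,M_tX\rangle=2t(p+s)^2-2pr+2s^2+sr+4r^2-2(u^2+v^2)+\|X'\|^2, \tag{15}$$
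$$[X,M_tX]_{12}=4pr+2sr+3r^2+6(u^2+v^2).$$
Hence
$$\langle X,M_tX\rangle+\tfrac12[X,M_tX]_{12}=2t(p+s)^2+2s^2+2sr+\tfrac{11}2r^2+u^2+v^2+\|X'\|^2 .$$
If $(X,-M_tX)\in Z_G$, the commutator vanishes by Proposition 1 c), so the left side is nonpositive. For $X\ne0$ this forces $t=0$ and $X=pE_{11}$. In particular, $M_1\in\mathbf P(G)$.

*Step 2: a negative determinant.* Let $S$ be a symmetric operator on $\mathbb S^N$ with spectrum in $[0,1]$, and suppose that
$$S[\xi,E_{11}-2E_{22}]=[\xi,E_{11}]\quad\text{for every skew-symmetric }\xi. \tag{16}$$
We claim that $\det(M_1S+I-S)<0$.

By (16), $S$ fixes $E_{13}+E_{31}$ and annihilates $E_{23}+E_{32}$. Let $W$ be the plane spanned by these two matrices. Both $S$ and $M_1$ preserve $W$ and $W^\perp$. On $W$, the operator $M_1S+I-S$ has matrix $\begin{pmatrix}-1&0\\6&1\end{pmatrix}$, with determinant $-1$.

On $W^\perp$, the form (15) with $t=1$ equals
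$$2\big(p+s-\tfrac r2\big)^2+2\big(s+\tfrac{3r}4\big)^2+\tfrac{19}8r^2+\|X'\|^2,$$
so $M_1$ is positive definite there. For any positive definite $A$, the operator $AS+I-S$ is invertible. Indeed, pairing $(AS+I-S)m=0$ with $Sm$ gives $Sm=0$, and then $m=0$. Deforming $A$ to $I$ shows that the determinant is positive. This proves the claim.

*Step 3: solvability.* Suppose that (1) has no solution for some $q$ and $\Phi\in\Gamma_G$. Write $P=P_\Phi$ and, for $\tau\in\mathbb R$, set
$$\lambda_\tau(m)=\langle E,P(m)\rangle-\tau,$$
$$f_\tau(m)=MP(m)+m-P(m)+q+2\lambda_\tau(m)E .$$
The map $f_\tau$ is the normal map of $\mathbf{VI}(M_1,q-2\tau E,\Phi)$. By Theorem 1, its zeros are bounded locally uniformly in $\tau$, and its degree is one.

By assumption, $\lambda_\tau$ does not vanish at any zero of $f_\tau$. The degrees $d_\pm$ of $f_\tau$ on the sets $\{\pm\lambda_\tau>0\}$, intersected with a large ball, are therefore defined and independent of $\tau$. Since $d_++d_-=1$, there is a sign $\sigma\in\{+1,-1\}$ with $d_\sigma>0$.

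For $j\ge1$, put $\tau_j=\sigma j$. Convolution with a radial mollifier gives arbitrarily close uniform approximations $P_j$ of $P$. They are smooth and commute with $G$, and their Jacobians are symmetric with spectrum in $[0,1]$. By Sard's theorem and $d_\sigma>0$, we can choose $P_j$ and a point $m_j$ such that, with $S_j=DP_j(m_j)$,
$$\|P_j-P\|_\infty\le1,\qquad \|f_{\tau_j}(m_j)\|\le1,$$
$$\sigma\lambda_{\tau_j}(m_j)>0,\qquad\det(M_1S_j+I-S_j)>0 .$$

Let $x_j=P(m_j)$ and $y_j=m_j-x_j\in\partial\Phi(x_j)$. Then $\sigma\langle E,x_j\rangle>j$, so $\|m_j\|\to\infty$. Moreover,
$$t_j:=\frac{\lambda_{\tau_j}(m_j)}{\langle E,x_j\rangle}\in\,]0,1[,\qquad \|M_{t_j}x_j+y_j+q\|\le1 .$$
Along a subsequence, $t_j\to t$, $S_j\to S$ and $(x_j,y_j)/\|m_j\|\to(x,y)$. Here $\|x+y\|=1$ and $y=-M_tx$, so $x\neq0$. Proposition 1 b) and Step 1 give $x=pE_{11}$ and $y=-2pE_{22}$ with $p\ne0$.

Differentiating the equivariance of $P_j$ gives $S_j[\xi,m_j]=[\xi,P_j(m_j)]$ for every skew-symmetric $\xi$. Dividing by $\|m_j\|$ and passing to the limit, we obtain (16). But $\det(M_1S+I-S)\ge0$, which contradicts Step 2. □

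## 4 Phase-Invariant Devices in Electronics

Consider a phasor model of an $m$-port,
$$0\in Zx+q+\partial\Phi(x),\qquad x\in\mathbb C^m, \tag{17}$$
with the real scalar product $\mathrm{Re}\,(x^*y)$. Here $Z$ is a complex impedance matrix, $x$ is the vector of current phasors and $q$ represents the sources. Independence of the time origin is expressed by $\Phi(e^{i\vartheta}x)=\Phi(x)$, so $G$ is the circle group. Let
$$W(Z)=\{z^*Zz:\|z\|=1\}$$
be the numerical range of $Z$.

**Corollary 1.** *a) Problem (17) is solvable for all $q$ and all $\Phi\in\Gamma_G$ if and only if $W(Z)$ does not meet $]-\infty,0]$.*

*b) It is uniquely solvable for all such data if and only if $W(Z)$ lies in the closed right half-plane and does not contain $0$.*

*c) Under the condition in b), the solution is locally $1/2$-Hölder in $q$ if $m=1$, and locally $1/3$-Hölder if $m\ge2$. Both exponents are optimal already for the pure reactance $Z=iI$.*

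**Proof:** With $c=z^*Zz$, the first line of (2) reads $\mathrm{Re}(e^{-i\vartheta}c)\ge\mathrm{Re}\,c$ for all $\vartheta$. This means that $c\in\,]-\infty,0]$, which also implies the second line. Hermitian forms separate the orbits, so Theorem 5 gives a).

The hypothesis of (6) reads $d^*Zd=0$, so Theorem 3 gives b).

The estimates in c) follow from Theorems 1 and 2. For optimality with $Z=iI$ and $m=1$, use Step 1 of the proof of Theorem 4 with $a=1$ and $b=-i$. For $m\ge2$, use Step 2 with $x_0=e^1$, $a=e^2$ and $b=-ie^2$, where $e^1,e^2$ are canonical basis vectors. □

## 5 Conclusions

Three classes of matrices treated side by side in [1] are instances of one class $\mathbf P(G)$. It characterizes nonempty bounded solution sets for all superpotentials with symmetry group $G$. Uniqueness is characterized by the class $\mathbf U(G)$, which depends only on the Lie algebra, and it comes with a Hölder estimate whose optimal exponent is known for every connected group.

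Two questions are not settled here. We have determined $\mathbf Q(G)$ only when $G$ is trivial or quadratic forms separate its orbits, and Theorem 6 shows that a different criterion is needed in general. We have also not determined the optimal exponent for all disconnected groups of positive dimension.

## References

[1] K. Addi, B. Brogliato, D. Goeleven, A qualitative mathematical analysis of a class of linear variational inequalities via semi-complementarity problems: applications in electronics, *Math. Program.* 126 (2011), 31–67.

[2] G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, 1972.

[3] J. Dadok, Polar coordinates induced by actions of compact Lie groups, *Trans. Amer. Math. Soc.* 288 (1985), 125–137.

[4] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[5] M. Fiedler, V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, *Czechoslovak Math. J.* 12 (1962), 382–400.

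[6] M. S. Gowda, J. Jeong, Commutation principles in Euclidean Jordan algebras and normal decomposition systems, *SIAM J. Optim.* 27 (2017), 1390–1402.

[7] M. S. Gowda, Y. Song, On semidefinite linear complementarity problems, *Math. Program.* 88 (2000), 575–587.

[8] M. S. Gowda, D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.* 177 (2019), 149–171.

[9] M. S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004), 203–232.

[10] Y.-H. Kim, R. J. McCann, Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular), *J. Reine Angew. Math.* 664 (2012), 1–27.

[11] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.

[12] B. Kostant, On convexity, the Weyl group and the Iwasawa decomposition, *Ann. Sci. École Norm. Sup.* 6 (1973), 413–455.

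[13] A. S. Lewis, Group invariance and convex matrix analysis, *SIAM J. Matrix Anal. Appl.* 17 (1996), 927–949.

[14] N. G. Lloyd, *Degree Theory*, Cambridge University Press, 1978.

[15] G. Loeper, On the regularity of solutions of optimal transportation problems, *Acta Math.* 202 (2009), 241–283.

[16] R. Mendes, M. Radeschi, Singular Riemannian foliations and their quadratic basic polynomials, *Transform. Groups* 25 (2020), 251–277.

[17] A. B. Németh, S. Z. Németh, Linear complementarity on simplicial cones and the congruence orbit of matrices, arXiv:1608.08895.

[18] I. W. Sandberg, A. N. Willson, Some theorems on properties of dc equations of nonlinear networks, *Bell System Tech. J.* 48 (1969), 1–34.

[19] J. C. Willems, R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, *IEEE Trans. Automat. Control* 13 (1968), 539–549.
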